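# Sphere Packing Curves Forced by the Confusability Graph of a Classical-Quantum Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalai and Winter considered the rate at which the constant composition sphere packing bound becomes finite. They showed that its minimum over all classical-quantum channels with a given confusability graph is Marton's theta function $\vartheta$. In this paper, we minimize the whole bound and ask which curves can result. We first show that, at rates above $\vartheta$, the infimum is a convex function with values in $[0,\vartheta]$, and that above $2\vartheta$ it is the infimum of the true error exponents. We then prove that every such convex function is a pointwise limit of these curves, for graphs and compositions on growing alphabets with the same value of $\vartheta$. The main tool is a dimension-free Schatten norm inequality for Frankl–Rödl graphs. It also determines, up to scale and pointwise limits, all curves traced by the Rényi theta functions of orders in $[0,1)$.

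## I. Introduction

The sphere packing bound of Shannon, Gallager and Berlekamp [1] was extended to classical-quantum channels by Dalai [2]. The bound is infinite below a certain rate $R_\infty$. The least value of $R_\infty$ over channels with confusability graph $G$ is the logarithmic Lovász number $\vartheta(G)$ [2], [3], [4]. Dalai and Winter [5] proved the bound for codes of composition $P$, and identified the least value of $R_\infty(P)$ with Marton's function $\vartheta(G,P)$ [6]. They also observed that, for pure-state channels, the exponent at rate $R_\infty(P)$ is at most $R_\infty(P)$.

These results concern one end of the curve. One can ask what the graph says about the rest of it: *how large must the exponent be at rate $R$, only because certain pairs of outputs are orthogonal?* For classical channels the answer is always $0$ or $\infty$ (see Appendix B). The reason is Haroutunian's form of the bound, which, as discussed in [5], does not give the sphere packing exponent for non-commuting states.

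Without a composition constraint, the minimization at a fixed Rényi order has been studied before. Duan and Winter [4] introduced the least Holevo capacity of a graph. Mghirbi and Douglas [7] minimized the Petz–Rényi radius of order $\alpha$, and obtained a continuum of points $\vartheta_\alpha$ in the entanglement-assisted asymptotic spectrum of graphs. Their work shows that the dependence on the order is non-trivial. To our knowledge, the set of possible dependences has not been determined.

In this paper, we determine the closure of the set of sphere packing curves forced by a graph and a composition. It is described by convexity and the two results of [5] recalled above, and by nothing else. We first find graphs which force a single straight segment of any given negative slope. We then assemble the segments by means of conditional compositions. Finally, we solve the corresponding problem, up to scale, for the functions $\vartheta_\alpha$ with $0\le\alpha<1$. The characterizations concern limits; we do not describe the curves attained exactly by one finite graph.

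## II. Definitions

A channel $\mathfrak C$ is a family of density operators $S_x$ on a finite dimensional space, indexed by a finite alphabet $\mathcal X$. A family of positive semidefinite operators $A_x$ is *compatible* with a graph $G$ on $\mathcal X$ if $A_xA_y=0$ for all distinct non-adjacent $x,y$. Logarithms are natural, and $U$ denotes a uniform distribution.

Following [5], let
$$
E_0^{\rm cc}(\mathfrak C,\rho,P)=\min_F\Big[-(1+\rho)\sum_xP(x)\log \operatorname{Tr}\big(S_x^{\frac1{1+\rho}}F^{\frac\rho{1+\rho}}\big)\Big],\tag{1}
$$
$$
E_{\rm sp}^{\rm cc}(\mathfrak C,R,P)=\sup_{\rho\ge0}\big[E_0^{\rm cc}(\mathfrak C,\rho,P)-\rho R\big],
$$
where $F$ runs over density operators. The optimal error exponent $E(\mathfrak C,R,P)$ of codes with rate $R$ and composition $P$ satisfies [5, Th. 1]
$$
E(\mathfrak C,R,P)\le E_{\rm sp}^{\rm cc}(\mathfrak C,R-\varepsilon,P),\qquad 0<\varepsilon<R.\tag{2}
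$$

The function $\alpha\mapsto\operatorname{Tr}S^\alpha F^{1-\alpha}$ is a sum of exponentials with non-negative coefficients, so it is log-convex. Hence $E_0^{\rm cc}/(1+\rho)$ is concave in $\alpha=1/(1+\rho)$, and $E_0^{\rm cc}$ is concave in $\rho$. It is also continuous at $\rho=0$, since it lies between $0$ and $\rho$ times the logarithm of the dimension.

Marton's function is
$$
\vartheta(G,P)=\min_{\{u_x\},f}\sum_xP(x)\log\frac1{|\langle u_x|f\rangle|^2},
$$
where $f$ and the $u_x$ are unit vectors and the states $|u_x\rangle\langle u_x|$ are compatible with $G$. By [5, Th. 2], every compatible channel has $E_{\rm sp}^{\rm cc}=\infty$ for $R<\vartheta(G,P)$. Let $\mathfrak U$ be the pure-state channel formed by optimal vectors $u_x$. As in [5, Th. 4], the choice $F=|f\rangle\langle f|$ gives
$$
E_0^{\rm cc}(\mathfrak U,\rho,P)\le(1+\rho)\,\vartheta(G,P).\tag{3}
$$

The quantities studied here are
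$$
E_0^{\rm cc}(G,\rho,P)=\inf_{\mathfrak C}E_0^{\rm cc}(\mathfrak C,\rho,P),\qquad
E_{\rm sp}^{\rm cc}(G,R,P)=\inf_{\mathfrak C}E_{\rm sp}^{\rm cc}(\mathfrak C,R,P).
$$
Both infima run over all channels compatible with $G$, with pure or mixed states and in any finite dimension.

## III. The Sphere Packing Bound of a Graph

The question of the introduction has the following answer.

**Theorem 1.** *Let $\theta>0$ and let $e$ be a real function on $(\theta,\infty)$. The following are equivalent.*

1. *There are finite graphs $G_k$ and compositions $P_k$ with $\vartheta(G_k,P_k)=\theta$ such that $E_{\rm sp}^{\rm cc}(G_k,R,P_k)\to e(R)$ for every $R>\theta$.*
2. *The function $e$ is convex and $0\le e\le\theta$.*

*Proof.* That 1) implies 2) follows from Theorem 2 below. The converse is proved in Section IV-B. ∎

A function as in 2) is automatically non-increasing. The extreme case $e\equiv\theta$ shows that the exponent given by (3) cannot be improved for all graphs, at any rate, by using mixed states.

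An infimum of convex functions need not be convex, so even the first implication needs an argument.

**Theorem 2.** *For $R>\vartheta(G,P)$,*
$$
E_{\rm sp}^{\rm cc}(G,R,P)=\sup_{\rho\ge0}\big[E_0^{\rm cc}(G,\rho,P)-\rho R\big]\le\vartheta(G,P).\tag{4}
$$

*Proof.* The last inequality follows from (3). The left hand side is clearly at least the supremum, so we must find channels which nearly attain it.

Take finitely many compatible channels $\mathfrak C_i$ and probabilities $\lambda_i$. The channel $\mathfrak C$ with states $\bigoplus_i\lambda_iS_{i,x}$ is compatible. We claim that, for every $\rho$,
$$
\exp\big(-E_0^{\rm cc}(\mathfrak C,\rho,P)\big)\ge\sum_i\lambda_iz_i,\qquad z_i=\exp\big(-E_0^{\rm cc}(\mathfrak C_i,\rho,P)\big).\tag{5}
$$
Let $F_i$ be optimal for $\mathfrak C_i$, and put $z=\sum_i\lambda_iz_i$, $\nu_i=\lambda_iz_i/z$ and $F=\bigoplus_i\nu_iF_i$. The weighted geometric mean is superadditive. With $\alpha=1/(1+\rho)$, this gives
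$$
\prod_x\big(\operatorname{Tr}S_x^\alpha F^{1-\alpha}\big)^{P(x)}\ge\sum_i\lambda_i^\alpha\nu_i^{1-\alpha}z_i^\alpha=z^\alpha,
$$
which proves (5).

Now let $h_{\mathfrak C}(\rho)=\exp(\rho R-E_0^{\rm cc}(\mathfrak C,\rho,P))$. This function is continuous and convex, and $h_{\mathfrak C}(0)=1$. Put $v=\inf_\rho\sup_{\mathfrak C}h_{\mathfrak C}(\rho)\le1$, so that the supremum in (4) is $-\log v$.

Fix $\eta\in(0,1)$. By (3), there is a $\rho_1$ such that $\eta\, h_{\mathfrak U}(\rho)\ge1$ for $\rho\ge\rho_1$. On the compact interval $[0,\rho_1]$, the minimax theorem [8] provides a finite convex combination with $\sum_i\lambda_ih_{\mathfrak C_i}\ge(1-\eta)v$.

Mix the $\mathfrak C_i$ with weights $(1-\eta)\lambda_i$ and $\mathfrak U$ with weight $\eta$. By (5), the resulting channel has $h\ge(1-\eta)^2v$ on $[0,\infty)$. Its sphere packing exponent is thus at most $-\log v-2\log(1-\eta)$, and we let $\eta\to0$. ∎

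Inequality (5) also shows that the infima do not change if the confusability graph is required to be exactly $G$. It suffices to mix in such a channel with a small weight.

At high enough rates, the curve describes the true error exponent.

**Theorem 3.** *For $R>2\vartheta(G,P)$, the infimum of $E(\mathfrak C,R,P)$ over channels compatible with $G$ equals $E_{\rm sp}^{\rm cc}(G,R,P)$.*

*Proof.* The function (4) is convex and finite on $(\vartheta(G,P),\infty)$, hence continuous there. The upper bound then follows from (2).

For the lower bound we use the constant composition random coding bound of Cheng and Liu [9, Sec. 4.1],
$$
E(\mathfrak C,R,P)\ge\max_{0\le\rho\le1}\big[E_0^{\rm cc}(\mathfrak C,\rho,P)-\rho R\big].
$$
By (3), the terms with $\rho>1$ in (4) are negative when $R>2\vartheta(G,P)$, so they do not affect the supremum. ∎

## IV. Graphs with a Prescribed Curve

### A. A Single Segment

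Let $n$ and $\ell$ be powers of two with $8\le\ell\le n/4$, and let
$$
\mathcal X_n=\Big\{x\in\{\pm1\}^n:\ \prod_ix_i=1\Big\}.
$$
In the graph $H_{n,\ell}$, two distinct letters of $\mathcal X_n$ are confusable unless $\sum_ix_iy_i=-\ell$. Its complement is a graph of the kind studied by Frankl and Rödl [10].

For an operator valued function on a finite probability space, write $\|A\|_p=(\mathbb E\operatorname{Tr}|A|^p)^{1/p}$. For a constant function this is the Schatten norm. The set $\mathcal X_n$ carries the uniform distribution.

**Theorem 4.** *Let $1<p<\infty$ and $1/p+1/q=1$. There is a constant $c_p$, depending only on $p$, such that every family $A_x\ge0$ compatible with $H_{n,\ell}$ satisfies*
$$
\|\mathbb EA\|_p\le c_p\Big(\frac\ell n+n^{-1/q}\Big)\|A\|_p.\tag{6}
$$
*If the $A_x$ are projections, then also $\mathbb EA\le\frac{\ell}{\ell+n}\mathbb 1$.*

*Proof.* See Appendix A. ∎

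The second statement is the usual eigenvalue bound on the Lovász number [3]. The first says that, up to an additive constant in $E_0^{\rm cc}$, no channel of any dimension is worse than the obvious pure-state one.

**Theorem 5.** *We have $\vartheta(H_{n,\ell},U)=\log(1+n/\ell)$. For every $\rho>0$ there is a constant $c'_\rho$, independent of $n$ and $\ell$, such that*
$$
\min\Big\{(1+\rho)\log\frac n\ell,\ \rho\log n\Big\}-c'_\rho\ \le\ E_0^{\rm cc}(H_{n,\ell},\rho,U)\ \le\ \min\Big\{(1+\rho)\log\Big(1+\frac n\ell\Big),\ \rho\log(1+n)\Big\}.\tag{7}
$$

*Proof.* The unit vectors
$$
\psi_x=\frac{(\sqrt\ell,x_1,\dots,x_n)}{\sqrt{\ell+n}}\tag{8}
$$
define a compatible channel. Taking for $F$ the projection on the first coordinate gives the first upper bound in (7), and also the upper bound on $\vartheta$. Taking $F=\mathbb 1/(n+1)$ gives the second upper bound in (7).

The lower bound on $\vartheta$ follows from Jensen's inequality and the last statement of Theorem 4.

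For the lower bound in (7), take any compatible channel and put $p=1+\rho$ and $A_x=S_x^{1/p}$, so that $\|A\|_p=1$. For every $F$, the inequalities of Jensen and Hölder give
$$
-p\,\mathbb E\log\operatorname{Tr}A_xF^{1/q}\ge-p\log\operatorname{Tr}\big[(\mathbb EA)F^{1/q}\big]\ge-p\log\|\mathbb EA\|_p.
$$
Since $p/q=\rho$, inequality (6) gives the claim with $c'_\rho=p\log(2c_p)$. ∎

Thus, to leading order, $H_{n,\ell}$ forces the straight segment from $(\log\frac n\ell,\log\frac n\ell)$ to $(\log n,0)$ in the plane of rate and exponent.

### B. Conditional Compositions

Let $G_a$ be finitely many graphs on disjoint alphabets. Let $G$ be their *join*, in which letters from different alphabets are always confusable. Write $P(x)=\hat P(a)V(x|a)$ for a letter $x$ of $G_a$. Then
$$
E_0^{\rm cc}(G,\rho,P)=\sum_a\hat P(a)E_0^{\rm cc}\big(G_a,\rho,V(\cdot|a)\big),\qquad
\vartheta(G,P)=\sum_a\hat P(a)\,\vartheta\big(G_a,V(\cdot|a)\big).\tag{9}
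$$
This is the rule which defines the conditional sphere packing bound in [5, Th. 6].

The inequalities "$\ge$" in (9) follow by restricting a channel to each alphabet. For "$\le$", take channels $\{S_{a,x}\}$ and states $F_a$, and define
$$
S_x=F_1\otimes\cdots\otimes F_{a-1}\otimes S_{a,x}\otimes F_{a+1}\otimes\cdots,\qquad F=\bigotimes_aF_a.\tag{10}
$$
This channel is compatible with $G$, and $\operatorname{Tr}S_x^\alpha F^{1-\alpha}=\operatorname{Tr}S_{a,x}^\alpha F_a^{1-\alpha}$. The construction preserves purity, so it also proves the formula for $\vartheta$.

*Proof that 2) implies 1) in Theorem 1.* Suppose first that $e$ is a convex polygonal function which descends from the point $(\theta,\theta)$ to the horizontal axis and then vanishes. Write its successive edges as vectors $((K_a-1)w_a,-w_a)$. Then $w_a>0$, $\sum_aw_a=\theta$ and $1<K_1<K_2<\cdots$.

At the vertex reached after $i$ edges,
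$$
e(R)+\rho R=\sum_{a\le i}w_aK_a\rho+\sum_{a>i}w_a(1+\rho).
$$
Minimizing over $i$ and using convex duality, we obtain for $R>\theta$
$$
e(R)=\sup_{\rho\ge0}\big[e_0(\rho)-\rho R\big],\qquad e_0(\rho)=\sum_aw_a\min\{1+\rho,K_a\rho\}.\tag{11}
$$

For a large integer $k$, put $n_a=2^{\lceil K_ak\rceil}$ and $\ell_a=2^{-k}n_a$. Let $G_k$ be the join of the graphs $H_{n_a,\ell_a}$ and of one further letter. Let $P_k$ spread the mass $w_a/\log(1+2^k)$ uniformly over the $a$-th alphabet, and give the remaining mass to the further letter. That letter contributes zero to (9).

By (9) and Theorem 5:

- $\vartheta(G_k,P_k)=\theta$;
- $E_0^{\rm cc}(G_k,\rho,P_k)\to e_0(\rho)$ for every $\rho\ge0$;
- $E_0^{\rm cc}(G_k,\rho,P_k)\le(1+o(1))\,e_0(\rho)$, uniformly in $\rho$.

Fix $R>\theta$. By (3), the supremum in (4) may be restricted to $\rho\le\theta/(R-\theta)$. The second and third properties, together with (11), then give $E_{\rm sp}^{\rm cc}(G_k,R,P_k)\to e(R)$.

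Now let $e$ be any function as in 2). Take finitely many points $(R_i,e(R_i))$, together with $(\theta,\theta)$ and $(L,0)$, where $L>\max_iR_i$. The lower boundary of their convex hull, continued by zero, is a polygon of the kind just treated. Between the first and last $R_i$, it lies below the linear interpolant of $e$. It lies above the convex function $e(R)-\theta(R-\theta)/(L-\theta)$, since all the chosen points do.

Refining and extending the grid, and letting $L\to\infty$, we obtain polygons which converge to $e$. A diagonal choice then gives graphs whose curves converge to $e$ at all rational rates. The curves are monotone and $e$ is continuous, so they converge at every $R>\theta$. ∎

**Remark 6.** The unbalanced composition is needed only to fix the scale. Let $G'_k$ be the strong product of the graphs $H_{n_a,\ell_a}$ with $\log_2(n_a/\ell_a)=\lceil kw_a\rceil$ and $\log_2n_a=\lceil kK_aw_a\rceil$. This graph is vertex-transitive. Averaging a compatible family over one factor leaves a family compatible with the product of the others, so (6) can be applied to one factor at a time. Hence, for each fixed $\rho$,
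$$
E_0^{\rm cc}(G'_k,\rho,U)=(k\log2)\,e_0(\rho)+O(1).
$$
The upper bound is given, for all $\rho$, by a single pure-state channel, namely the tensor product of the channels (8).

## V. Connections with the Rényi Theta Functions

We now drop the composition constraint. For $0\le\alpha<1$, the logarithmic version of the parameter of [7] is
$$
\vartheta_\alpha(G)=\inf_{\mathfrak C,\,F>0}\ \max_x\ \frac{1}{1-\alpha}\log\frac1{\operatorname{Tr}S_x^\alpha F^{1-\alpha}}.
$$
Here $\mathfrak C$ is compatible with $G$, and $S_x^0$ is the projection on the support of $S_x$. One has $\vartheta_0(G)=\vartheta(G)$ [2], [4]. In this setting the answer involves only monotonicity.

**Theorem 7.** *A function $\phi:[0,1)\to\mathbb R$ is a pointwise limit of functions $\alpha\mapsto\vartheta_\alpha(G_k)/\vartheta(G_k)$, with $G_k$ finite and not complete, if and only if $\phi(0)=1$, $\phi(\alpha)$ is non-decreasing, and $(1-\alpha)\phi(\alpha)$ is non-increasing.*

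*Proof.* We begin with necessity. The Rényi divergence is non-decreasing in its order, and hence so is $\vartheta_\alpha$. For the last condition we follow the argument of [5, Th. 3]. Direct sums show that the vectors $(\operatorname{Tr}S_x^\alpha F^{1-\alpha})_x$ form a convex set. By the minimax theorem,
$$
(1-\alpha)\vartheta_\alpha(G)=\max_Pg_P(\alpha),\qquad g_P(\alpha)=\inf_{\mathfrak C,\,F>0}\sum_xP(x)\log\frac1{\operatorname{Tr}S_x^\alpha F^{1-\alpha}}.
$$
Each $g_P$ is concave on $[0,1)$, being an infimum of concave functions. By [5, Th. 2], $g_P(0)=\vartheta(G,P)$, and by (3), $g_P(\alpha)\le\vartheta(G,P)$. A concave function which is largest at its left endpoint is non-increasing. The same then holds for $\max_Pg_P$.

Conversely, suppose that $\phi$ satisfies the conditions. They imply that $\phi$ is continuous. For $0<\beta<1$, they also imply that
$$
\phi_\beta(\alpha):=\min\Big\{\frac{(1-\beta)\phi(\beta)}{1-\alpha},\ \phi(\beta)\Big\}\le\phi(\alpha),
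$$
with equality at $\alpha=\beta$. Hence $\phi$ is the supremum of the $\phi_\beta$ over rational $\beta$.

Choose $\log_2(n/\ell)=\lceil k(1-\beta)\phi(\beta)\rceil$ and $\log_2n=\lceil k\phi(\beta)\rceil$. The upper bounds of Theorem 5 were proved letter by letter. Its lower bounds remain true when the average over letters is replaced by the maximum. Therefore
$$
\frac{\vartheta_\alpha(H_{n,\ell})}{k\log2}\to\phi_\beta(\alpha),\qquad 0\le\alpha<1.
$$
By restriction and (10), the value of $\vartheta_\alpha$ on a join is the maximum of its values on the parts. We take joins over increasing finite sets of rational $\beta$ and make a diagonal choice. This gives convergence to $\phi$ at all rational $\alpha$, including $\alpha=0$, and hence everywhere by monotonicity. Since $\phi(0)=1$, we may normalize by $\vartheta(G_k)$ instead of $k\log2$. ∎

## Appendix A: Proof of Theorem 4

Write $s=\ell/n$ and $\bar A=\mathbb EA$. We may assume $\bar A\ne0$. Restricting to its support, we may further assume that it is positive definite.

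The norms $\|\cdot\|_p$ satisfy Hölder's inequality and the Riesz–Thorin and Stein interpolation theorems, and conditional expectations contract them [11]. We also use that, for $Y,Y'\ge0$,
$$
\|Y-Y'\|_p\le\|Y+Y'\|_p,\quad\text{with equality if }YY'=0.\tag{12}
$$
Indeed, in an eigenbasis of $Y-Y'$, each eigenvalue is bounded in modulus by the corresponding diagonal entry of $Y+Y'$. If $YY'=0$, then $|Y-Y'|=Y+Y'$.

### A. Orthogonal Averages

Benabbas, Hatami and Magen [12] approached the Frankl–Rödl theorem by comparing a step of fixed length with independent noise. We use a comparison in the same spirit, arranged so that orthogonality stays exact.

Let $\mathbb E_I$ denote the conditional expectation given the coordinates in $I$. Suppose that $|I|=\ell$, and let $M$ be a perfect matching of the other coordinates. Let $Z(x)$ be the average of $A$ over all words obtained from $x$ by negating both coordinates in some of the pairs of $M$.

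Let $\tau$ equal $-1$ on $I$ and on the smaller element of each pair, and $+1$ elsewhere. It has $(n+\ell)/2$ negative entries, so $\tau\in\mathcal X_n$. Denote the coordinatewise product by $\tau x$.

Compare a word occurring in $Z(x)$ with a word occurring in $Z(\tau x)$. They are opposite on $I$ and orthogonal on every pair, so their inner product is $-\ell$. Thus
$$
Z(x)Z(\tau x)=0.\tag{13}
$$

The characters $\chi_J(x)=\prod_{i\in J}x_i$ satisfy $\chi_J=\chi_{J^c}$ on $\mathcal X_n$. From each complementary pair keep one set $J$ with $|J|\le n/2$, and expand $A=\sum_J\hat A_J\chi_J$. The function $\mathbb E_IA$ retains the terms with $J\subseteq I$. The function $Z$ retains those for which $J\setminus I$ is a union of pairs of $M$.

If $J\not\subseteq I$, then $J\setminus I$ is a non-empty proper subset of a set of $N=n-\ell$ coordinates. If its size is odd, it is never a union of pairs. If its size is $2j$, the probability of this event for a uniformly random $M$ is
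$$
\binom{N/2}{j}\Big/\binom N{2j}\le\binom{N/2}{j}^{-1}\le\frac4n.\tag{14}
$$

We draw two consequences. First, fix $I$ and regard $Z-\mathbb E_IA$ as a function of $(M,x)$. The linear map $A\mapsto Z-\mathbb E_IA$ has norm at most $2$ for $p=1$. By (14) and Parseval's identity, it has norm at most $2/\sqrt n$ for $p=2$. Interpolation gives
$$
\|Z-\mathbb E_IA\|_p\le2n^{-1/q}\|A\|_p,\qquad1<p\le2.\tag{15}
$$

Second, fix an operator $B$ and average $\operatorname{Tr}B^\dagger Z(x)Z(\tau x)B=0$ over $x$, $I$ and $M$. We get
$$
\sum_J\kappa_J\|\hat A_JB\|_2^2=0,\tag{16}
$$
where $\kappa_J$ is the mean of $\chi_J(\tau)$ times the indicator that $J\setminus I$ is a union of pairs. By (14),
$$
\kappa_\emptyset=1,\qquad\kappa_{\{i\}}=-s,\qquad|\kappa_J|\le s^2+\frac4n\quad\text{for }|J|\ge2.\tag{17}
$$

This already proves the statement on projections. Since $8\le\ell\le n/4$, we have $\kappa_J\ge-s$ for all $J$. Take $B=|f\rangle\langle f|$ with $f$ a unit vector, and let $t=\langle f|\bar A|f\rangle$. Then (16) gives
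$$
(1+s)t^2\le(1+s)\|\bar Af\|^2\le s\,\mathbb E\|A_xf\|^2=st,
$$
so $t\le s/(1+s)$.

From now on we normalize $\|A\|_p=1$ and put $\mu=\|\bar A\|_p\in(0,1]$.

### B. The Case $p\ge2$

We first show that positivity limits the coefficients of degree one:
$$
\Big\|\sum_{i=1}^n\hat A_{\{i\}}^2\Big\|_{p/2}\le72p^2\mu.\tag{18}
$$
The argument uses analytic continuation of the noise operator, an idea familiar from Pisier's work on $K$-convexity [13].

Let $Y$ be the conditional expectation of $A$ given the first $n/2$ coordinates, which are independent uniform signs. For complex $z$ with $|\operatorname{Im}z|\le\pi/4$, obtain $Y_z$ from $Y$ by multiplying each Fourier coefficient of degree $d$ by $(\tanh z)^d$.

For real $z$, the map $Y\mapsto Y_z$ is an average of translations. It therefore preserves positivity and contracts $\|\cdot\|_\infty$. For $\operatorname{Im}z=\pm\pi/4$ we have $|\tanh z|=1$, so it contracts $\|\cdot\|_2$. By Stein interpolation, it contracts $\|\cdot\|_p$ on the lines $\operatorname{Im}z=\pm\pi/(2p)$. By the three lines theorem, it does so between them as well.

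Thus $Y_z+Y_{-z}-2\bar A$ has norm at most $4$ on the disc $|z|\le1/p$. It vanishes to second order at $0$, so by the Schwarz lemma its norm is at most $4p^2|z|^2$. For the real value $z=\sqrt\mu/p$, inequality (12) gives
$$
\|Y_z-Y_{-z}\|_p\le\|Y_z+Y_{-z}\|_p\le6\mu.
$$
Since $2\tanh z\ge z$, Parseval's identity gives the operator inequality
$$
z^2\sum_{i\le n/2}\hat A_{\{i\}}^2\le\mathbb E\,(Y_z-Y_{-z})^2.
$$
The right hand side has $(p/2)$-norm at most $36\mu^2$. Dividing by $z^2$, and treating the other half of the coordinates in the same way, we obtain (18).

Now take $B=\bar A^{(p-2)/2}$ in (16). The term $J=\emptyset$ equals $\mu^p$. By Hölder's inequality and (18),
$$
\sum_i\|\hat A_{\{i\}}B\|_2^2\le72p^2\mu^{p-1}.
$$
The function $t\mapsto\mathbb E\operatorname{Tr}A^t\bar A^{p-t}$ is log-convex, with value $\mu^p$ at $t=1$ and value $1$ at $t=p$. Therefore
$$
\sum_J\|\hat A_JB\|_2^2=\mathbb E\operatorname{Tr}A^2\bar A^{p-2}\le\mu^{p-q}.
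$$
Inserting these estimates and (17) in (16), and dividing by $\mu^p$, we find
$$
1\le\frac{72p^2s}\mu+\frac{s^2+4/n}{\mu^q}.
$$
One of the two terms is at least $1/2$. Since $q\le2$, either $\mu\le144p^2s$ or $\mu\le2s+8n^{-1/q}$. This proves (6) for $p\ge2$.

### C. The Case $1<p<2$

Write $A^\pm(x)=(A_x\pm A_{-x})/2$. The plan is as follows. Orthogonality forces the odd part $A^-$ to be large after conditioning on $\ell$ coordinates. It must be larger still after conditioning on a constant multiple of $\ell$ coordinates. There, positivity bounds it by the even part $A^+$, which is still close to $\bar A$.

We use the inequality of Ricard and Xu [14, Th. 1], which extends that of Ball, Carlen and Lieb [15]. For $1<p\le2$ and any conditional expectation $\mathcal E$,
$$
\|\mathcal Ef\|_p^2+(p-1)\|f-\mathcal Ef\|_p^2\le\|f\|_p^2.\tag{19}
$$

Any $n/2$ coordinates are independent, so $\mathbb E_L\mathbb E_{L'}=\mathbb E_{L\cap L'}$ whenever $|L\cup L'|\le n/2$. Let $L_0,I_1,\dots,I_m$ be disjoint sets of total size at most $n/2$. Then
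$$
(p-1)\sum_a\|(\mathbb E_{L_0\cup I_a}-\mathbb E_{L_0})f\|_p^2\le\|f\|_p^2.\tag{20}
$$
To see this, put $f_a=\mathbb E_{L_0\cup I_1\cup\dots\cup I_a}f$. By (19),
$$
(p-1)\|f_a-f_{a-1}\|_p^2\le\|f_a\|_p^2-\|f_{a-1}\|_p^2.
$$
The $a$-th function in (20) is $\mathbb E_{L_0\cup I_a}(f_a-f_{a-1})$, so summing over $a$ proves (20).

*The even part.* For disjoint sets $I,I'$, define
$$
D_{I,I'}=\mathbb E_{I\cup I'}-\mathbb E_I-\mathbb E_{I'}+\mathbb E.
$$
Let $h\le n/4$ be a power of two, and take disjoint sets $I_a,I'_b$ of size $h$, for $1\le a,b\le n/(4h)$. Apply (20) to the sets $I_a$ with $L_0=\bigcup_bI'_b$. Then apply it to each resulting function, with the sets $I'_b$ and $L_0=\bigcup_aI_a$. This gives
$$
(p-1)^2\sum_{a,b}\|D_{I_a,I'_b}f\|_p^2\le\|f\|_p^2.
$$
We have $\|A^+\|_p\le1$. Hence, averaging over all disjoint $I,I'$ of size $h$,
$$
\Big(\operatorname{avg}\|D_{I,I'}A^+\|_p^2\Big)^{1/2}\le\frac{4h}{(p-1)n}.\tag{21}
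$$

Next, let $W_j$ be mean zero functions of disjoint sets of coordinates, of total size at most $n/2$. Then
$$
\Big\|\sum_jW_j\Big\|_p\le2\Big(\sum_j\|W_j\|_p^p\Big)^{1/p}.\tag{22}
$$
This follows by interpolating the map $(W_j)\mapsto\sum_j(W_j-\mathbb EW_j)$ between $p=1$ and $p=2$.

Let $L$ be a random set of size $k\le n/2$, where $k$ is a power of two. Split it at random into halves, repeatedly, down to singletons. Since $A^+$ is even, $\mathbb E_{\{i\}}A^+=\bar A$ for every $i$. Therefore $\mathbb E_LA^+-\bar A$ is the sum of $D_{I,I'}A^+$ over all the splits $(I,I')$.

At depth $d\ge0$ there are $2^d$ splits, on disjoint sets, with $h=k/2^{d+1}$. By (21), (22) and Jensen's inequality, the average norm of their sum is at most
$$
2\cdot2^{d/p}\,\frac{4h}{(p-1)n}=2^{-d/q}\,\frac{4k}{(p-1)n}.
$$
Summing over $d$ gives
$$
\operatorname*{avg}_{|L|=k}\|\mathbb E_LA^+\|_p\le\mu+b_p\frac kn,\qquad b_p=\frac4{(p-1)(1-2^{-1/q})}.\tag{23}
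$$

*The odd part.* Let $m$ be the least power of two with $m(p-1)\ge4$. If $m\ell>n/2$, then $\mu\le1<2ms$ and we are done.

Otherwise, by (23) there is a set $L$ of size $m\ell$ with $\|\mathbb E_LA^+\|_p\le\mu+b_pms$. By (12), the same bound holds for $\|\mathbb E_LA^-\|_p$. Split $L$ into $m$ sets of size $\ell$, and apply (20) with $L_0=\emptyset$ to the mean zero function $\mathbb E_LA^-$. One of these sets, say $I$, satisfies
$$
\|\mathbb E_IA^-\|_p\le\tfrac12(\mu+b_pms).\tag{24}
$$

*Conclusion.* Form $Z$ with this set $I$, and take norms over $(M,x)$. Both $Z(x)$ and $Z(\tau x)$ have mean $\bar A$. Also, $(\mathbb E_IA)(\tau x)=(\mathbb E_IA)(-x)$. By (12), (13) and (15),
$$
2\mu\le\|Z(x)+Z(\tau x)\|_p=\|Z(x)-Z(\tau x)\|_p\le2\|\mathbb E_IA^-\|_p+4n^{-1/q}.
$$
With (24), this gives $\mu\le b_pms+4n^{-1/q}$, which completes the proof. ∎

## Appendix B: A Remark on Classical Channels

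For a classical channel $W$, the bound has Haroutunian's form (see [5, Sec. III])
$$
E_{\rm sp}^{\rm cc}(W,R,P)=\min_{V:\,I(P,V)\le R}D(V\|W|P).
$$
Suppose that $W$ is compatible with $G$ and that this minimum is finite. An optimal $V$ then uses only transitions which are possible under $W$; for letters with $P(x)=0$ we take $V=W$. Hence $V$ is compatible with $G$, and its own exponent at rate $R$ is zero.

The infimum over classical channels therefore takes only the values $0$ and $\infty$. The transition occurs at Körner's entropy [16] of the complement of $G$. So every finite positive value of the curves in Theorem 1 is due to non-commuting states.
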